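\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\setlist{noitemsep, topsep=0cm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inprod}[2]{\langle #1 , #2 \rangle}
\newcommand{\define}{\coloneqq}
\newcommand{\transp}{^\top}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\image}{image}
\DeclareMathOperator{\conv}{conv}
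\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator*{\sbjto}{subject \; to}

\title[Convex Recovery at the Injectivity Threshold]{On Convex Recovery at the Injectivity Threshold of Linear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this article we ask how few linear measurements suffice to recover a structured signal by minimizing a norm. The known guarantees for atomic norms need more measurements than it takes to determine the signal. We show that the excess disappears when the norm is designed together with the measurements. We construct norms, given by semidefinite programs of polynomial size, that recover every \(s\)-sparse vector with arbitrary signs from \(2s\) measurements, every sum of \(s\) non-growing exponentials from \(2s\) samples with no separation condition, and every \(K\times K\) matrix of rank \(r\) from \(4r(K-r)\) measurements. Over the complex numbers no method can use fewer. Convex phase retrieval from \(2K-1\) intensities in \(\R^K\), and from \(4K-4\) in \(\C^K\), follows. When the sparsity is proportional to the dimension, we also construct a norm that recovers from \((2+\eta)s\) measurements with a dimension free error bound.
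\end{abstract}

\maketitle

\section{Introduction}
In a Linear Inverse Problem (LIP) one observes \(x=\phi(f')\), where \(\phi\) is linear and the signal \(f'\) belongs to a known set \(\Sigma\) of structured signals. No method can recover all of \(\Sigma\) unless \(\phi\) is injective on \(\Sigma\). We call the least number of measurements for which such a map exists the \emph{injectivity threshold} of \(\Sigma\). The most widely used method of recovery is to choose a norm \(c\) and solve
\begin{equation}
\label{eq:LIP}
\begin{cases}
\begin{aligned}
& \minimize && c(f) \\
& \sbjto && \phi(f)=x .
\end{aligned}
\end{cases}
\end{equation}
In the classical examples the guarantees for \eqref{eq:LIP} stop short of the threshold.

The first example is compressed sensing. The threshold for \(s\)-sparse vectors in \(\R^K\) is \(2s\), and Prony's algebraic method attains it \cite{AT07}, \cite{FR13}. The \(\ell_1\)-norm recovers all such vectors stably from \(O(s\log(K/s))\) measurements \cite{CRT06}, and the logarithm is necessary whatever \(\phi\) is \cite{LN06}. Linear programming reaches the threshold, up to one measurement, if the signal is non-negative \cite{DT05}. The situation is similar for sums of exponentials with unknown frequencies. Total variation minimization succeeds for arbitrary signs if the frequencies are separated \cite{CF14}, and it can fail otherwise \cite{DP15}.

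The second example is matrix recovery. The threshold for complex \(K\times K\) matrices of rank \(r\) is \(4r(K-r)\) \cite{Xu18}, and it is attained by an algebraic algorithm \cite{Ro91}, \cite{FS12}. The standard guarantee for the nuclear norm asks for about \(3r(2K-r)\) Gaussian measurements even to recover one fixed real matrix \cite{CRPW12}. For positive semidefinite matrices, Kech \cite{Ke18} obtained convex recovery from \(4r(K-r)+K-2r\) designed measurements. He also obtained convex phase retrieval in \(\C^K\) from \(5K-6\) intensities, whereas \(4K-4\) determine the signal \cite{BH15}, \cite{CEHV15}.

All these norms are gauges of an atomic set \cite{CRPW12}, chosen by looking at \(\Sigma\) alone. Among regularizers chosen in this way, the \(\ell_1\) and nuclear norms are optimal for criteria based on the restricted isometry property \cite{TGV21}. Sheriff and Chatterjee \cite{SC19a} studied the LIP for a general gauge. They showed that its solution is governed by the contact between a Euclidean ball and the \emph{image under \(\phi\)} of a sublevel set of \(c\), and they interpreted dictionary learning as a search for a good atomic set; see also \cite{SC19b}. This suggests choosing the atomic set with its image in mind, and it raises a basic question: how good can a tractable atomic set be?

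We show that it can reach the injectivity threshold in each of the examples above. The idea is as follows. Algebraic decoders arrange the measurements in a matrix \(H(f)\), and use the fact that some unobserved matrices \(G_k(f)\) have their row and column spaces inside those of \(H(f)\). We put these matrices in a single convex cost. The cost is never smaller than the nuclear norm of \(H(f)\), which is constant on the feasible set of \eqref{eq:LIP}, and equality forces the inclusions of row and column spaces. At the threshold our error bounds have exponentially large constants. We show that convexity is not the cause: for sparse vectors, a slight excess of measurements permits constants that do not depend on the dimension. For comparison, the message passing decoder of \cite{DJM13} is robust at the information theoretic rate for a known signal distribution, but it is neither convex nor uniform over sparse signals.

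Several ingredients are borrowed. The use of the kernel of a data matrix is common to Prony's method, MUSIC \cite{Sc86} and the decoding of algebraic geometry codes \cite{HP95}. Nuclear norms of Hankel matrices appear in \cite{FHB01}, \cite{CC14}. Our basic cost is an instance of the non-commutative maximal norm of Pisier and Junge \cite{Pi98}, \cite{Ju02}. The measurements for matrices are of the kind introduced in \cite{Ro91}, \cite{FS12}, and those for phase retrieval are close to the ones in \cite{BH15}, \cite{Ke18}. Lemma \ref{lemma:design} is a quantitative real and complex form of the Wronskian bounds for subspace designs \cite{GK16}. The transfer of a spectral gap from a graph to a covering surface goes back to Brooks \cite{Br86}. Our contribution is the recovery by norms.

The rest of the article is arranged as follows. Section \ref{section:results} states the problem and the results, and Section \ref{section:proofs} contains the proofs. The letter \(C\) denotes an absolute constant that may change from line to line, and \(\poly(K)\) is a quantity bounded by \(CK^C\).

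\section{Formal problem statement and main results}
\label{section:results}
Let \(\F\) be \(\R\) or \(\C\), let \(\HH\) be a finite dimensional Hilbert space with norm \(\norm{\cdot}\), and let \(\phi:\HH\longrightarrow\F^m\) be linear. For matrices, \(\norm{\cdot}\), \(\norm{\cdot}_{\rm op}\) and \(\norm{\cdot}_*\) are the Frobenius, operator and nuclear norms. Given a norm \(c\) on \(\HH\) and \(\epsilon,\delta\geq0\), we consider the LIP in the form used in \cite{SC19a}:
\begin{equation}
\label{eq:robust}
\begin{cases}
\begin{aligned}
& \minimize_{(\mathsf c,\,f)\,\in\,\R\times\HH} && \mathsf c \\
& \sbjto && c(f)\leq\mathsf c,\quad \norm{x-\phi(f)}\leq\epsilon+\delta\mathsf c .
\end{aligned}
\end{cases}
\end{equation}
For \(\epsilon=\delta=0\) this is \eqref{eq:LIP}.

\begin{definition}
Let \(\gamma>0\). The norm \(c\) is \emph{\(\gamma\)-sharp} at \(f\) if
\[
c(f+h)\geq c(f)+\gamma\norm{h}\quad\text{for every } h\in\ker\phi .
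\]
It is \emph{semidefinite of size \(S\)} if \(c(f)\) is the minimum of a linear function of auxiliary variables, subject to equations and matrix inequalities that are jointly linear in \(f\) and those variables, the matrices having total order at most \(S\).
\end{definition}

Sharpness at \(f\) makes \(f\) the unique solution of \eqref{eq:LIP} with \(x=\phi(f)\). It also controls noise and modelling error. We write \(\phi^\dagger\) for the pseudo-inverse of \(\phi\).

\begin{lemma}
\label{lemma:error}
Suppose that \(c\leq\norm{\cdot}\) is \(\gamma\)-sharp at \(f_0\), with \(\gamma\leq1\). If \(f\in\HH\) and \(\norm{x-\phi(f)}\leq\epsilon\), then every solution \(\hat f\) of \eqref{eq:robust} satisfies
\[
\norm{\hat f-f}\leq\frac2\gamma\Big(c(f-f_0)+\norm{\phi^\dagger}_{\rm op}\big(2\epsilon+\delta c(f)\big)\Big).
\]
\end{lemma}

\subsection{Main results and discussion}
We begin with the general construction. Let \(H\) and \(G_k\), for finitely many \(k\), be linear maps from \(\HH\) to \(\F^{p\times q}\), and let \(\tau>0\). Define
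\begin{equation}
\label{eq:cost}
c_0(f)\define
\begin{cases}
\begin{aligned}
& \min_{P,\,Q} && \tfrac12(\tr P+\tr Q) \\
& \sbjto &&
\begin{pmatrix}P&H(f)\\H(f)^*&Q\end{pmatrix}\succeq0,\quad
\begin{pmatrix}P&\tau G_k(f)\\ \tau G_k(f)^*&Q\end{pmatrix}\succeq0\ \text{ for all }k .
\end{aligned}
\end{cases}
\end{equation}
This is a seminorm, and it is a norm if the maps have no common kernel.

\begin{theorem}
\label{theorem:general}
Suppose that \(H\) vanishes on \(\ker\phi\). Let \(f\in\HH\) be such that for every \(k\),
\begin{equation}
\label{eq:factor}
G_k(f)=A_kH(f)=H(f)B_k\quad\text{with}\quad\norm{A_k}_{\rm op},\ \norm{B_k}_{\rm op}\leq1/\tau .
\end{equation}
Let \(\Pi\) and \(\Pi'\) be the orthogonal projections onto \(\ker H(f)^*\) and \(\ker H(f)\). Then \(c_0(f)=\norm{H(f)}_*\), and
\[
c_0(f+h)\geq c_0(f)+\tau\max_k\norm{\Pi\,G_k(h)\,\Pi'}_*\quad\text{for every }h\in\ker\phi .
\]
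\end{theorem}

The matrices \(A_k,B_k\) may depend on \(f\), and no lower bound on the non-zero singular values of \(H(f)\) is required. This is why one norm can serve a whole signal model, at every dynamic range.

\subsubsection{Sums of exponentials and sparse vectors}
For \(K>2s\), let \(\Sigma_s\) be the set of \(f=(f_0,\ldots,f_{K-1})\in\F^K\) that satisfy a recurrence
\[
\sum_{i=0}^sa_if_{t+i}=0\quad\text{for }0\leq t<K-s,
\]
where \(a(z)=\sum_ia_iz^i\in\F[z]\) is monic of degree \(s\) and has all its zeros in the closed unit disc. It contains every sequence \(f_t=\sum_{i=1}^sg_iz_i^t\) with \(g_i,z_i\in\F\) and \(|z_i|\leq1\), and the impulse response of every stable scalar linear system of order at most \(s\).

\begin{theorem}
\label{theorem:exponentials}
Let \(K>2s\).
\begin{enumerate}[label=\rm{(\roman*)},leftmargin=*]
\item Let \(\phi(f)=(f_0,\ldots,f_{2s-1})\). There is a semidefinite norm \(c\leq\norm{\cdot}\) of size \(O(sK)\) that is \(\gamma\)-sharp at every \(f\in\Sigma_s\), where \(1/\gamma\leq(CK/s)^{3s+1}\).
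\item There are a linear map \(\phi:\F^K\longrightarrow\F^{2s}\) and a semidefinite norm \(c\leq\norm{\cdot}\) of size \(O(sK)\) that is \(2^{-\poly(K)}\)-sharp at every \(s\)-sparse vector.
\end{enumerate}
\end{theorem}

\begin{remark}
The order of \(\log(1/\gamma)\) in (i) is optimal. The divided difference of \(z^t\) at \(2s\) distinct nodes in \([0,1]\) is a difference of two members of \(\Sigma_s\). As the nodes tend to \(1\), it tends to the sequence \(\binom{t}{2s-1}\), whose measurement is a unit vector. Hence every decoder amplifies some noise by a factor of at least \((K/2s)^{2s-1}\).
\end{remark}

\subsubsection{Low rank matrices}
Let \(K>2r\), and index the entries of \(M\in\F^{K\times K}\) by \(0\leq i,j<K\). The antidiagonal \(i+j=d\) has length \(\ell_d=\min\{d+1,2K-1-d\}\). For integers \(j\) put \(\beta_j\define j\). When \(\F=\C\) we also allow the choice \(\beta_j\define\omega^j\), where \(\omega\) is a primitive \(K\)-th root of unity. The measurements are
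\begin{equation}
\label{eq:moments}
\mu_{d,t}(M)\define\sum_{i+j=d}\beta_j^{\,t}M_{ij},\qquad0\leq d\leq2K-2,\quad0\leq t<\min\{2r,\ell_d\}.
\end{equation}
Their number is \(K^2-(K-2r)^2=4r(K-r)\).

\begin{theorem}
\label{theorem:rank}
Let \(\phi\) consist of the \(4r(K-r)\) measurements \eqref{eq:moments}. There is a semidefinite norm \(c\leq\norm{\cdot}\) on \(\F^{K\times K}\), of size \(\poly(K)\), that is \(2^{-\poly(K)}\)-sharp at every matrix of rank at most \(r\).
\end{theorem}

\begin{remark}
The number \(4r(K-r)\) is the injectivity threshold over \(\C\). Over \(\R\) it is the threshold whenever \(K-r\) is a power of two, though not for every \(K\) \cite{Xu18}.
\end{remark}

\begin{remark}
The programs in Theorem \ref{theorem:exponentials}, and in Theorem \ref{theorem:rank} with \(\beta_j=j\), are explicit and have rational coefficients of polynomial bit length. A feasible point of \eqref{eq:LIP} whose cost is within \(\theta\) of the optimum is within \(\theta/\gamma\) of the signal. So it suffices to solve these programs to polynomially many digits.
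\end{remark}

\subsubsection{Dimension free stability}
A variant of \eqref{eq:cost} is well conditioned just above the threshold.

\begin{theorem}
\label{theorem:stable}
For \(\rho,\eta\in\,]0,1]\) put \(\gamma\define\exp(-C(\rho\eta)^{-7})\). Whenever \(\rho K\leq s\leq K\), there exist
\begin{itemize}
\item a linear map \(\phi:\R^K\longrightarrow\R^m\) with orthonormal rows and \(m\leq(2+\eta)s\), and
\item a semidefinite norm \(c\leq K^{-1/2}\norm{\cdot}_1\) of size \(O(K)\),
\end{itemize}
such that \(c\) is \(\gamma\)-sharp at every \(s\)-sparse vector. In particular, if \(\delta=0\), \(f\in\R^K\) and \(\norm{x-\phi(f)}\leq\epsilon\), then every solution of \eqref{eq:robust} satisfies
\[
\norm{\hat f-f}\leq\frac2\gamma\Big(\min_{f_0\ s\text{-sparse}}\frac{\norm{f-f_0}_1}{\sqrt K}+2\epsilon\Big).
\]
\end{theorem}

\begin{remark}
The matrices in Theorem \ref{theorem:stable} come from a Riemann surface and from an almost Euclidean subspace of \(\ell_1^K\). They are fixed once, before any signal is seen. We make no claim about the cost of computing them, and we have not optimized \(\gamma\).
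\end{remark}

\subsection{Signal recovery from intensities}
An intensity \(|e^*v|^2\) is the linear measurement \(e^*Me\) of the matrix \(M=vv^*\).

\begin{corollary}
\label{corollary:phase}
In each of the following cases there are measurements \(M\longmapsto e_k^*Me_k\), \(1\leq k\leq m\), and a semidefinite norm of size \(\poly(K)\), for which \eqref{eq:LIP} recovers every signal:
\begin{enumerate}[label=\rm{(\roman*)},leftmargin=*]
\item real symmetric matrices of rank at most one, with \(K\geq3\) and \(m=2K-1\);
\item Hermitian matrices of rank at most \(r<K/2\), with \(m=4r(K-r)\).
\end{enumerate}
\end{corollary}

For phase retrieval, \(2K-1\) is the threshold in \(\R^K\) \cite{BCE06}, and \(4K-4\) is the threshold in \(\C^K\) whenever \(K-1\) is a power of two \cite{CEHV15}.

\subsection{The choice of the atomic set}
Two observations locate the difficulty in the results above.

\begin{remark}
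If tractability is ignored, injectivity alone yields a norm. Let \(\Sigma\) be a closed symmetric cone that spans \(\HH\), and let \(\phi\) be injective on \(\Sigma\). Let \(c\) be the gauge of \(\conv(\mathcal A)\), where \(\mathcal A\) is the compact set \(\{f\in\Sigma:\norm{\phi(f)}=1\}\). Suppose that a convex combination of atoms has the same measurement as \(f\in\mathcal A\). By strict convexity of the Euclidean ball, each of these atoms has measurement \(\phi(f)\), and so equals \(f\). Thus \eqref{eq:LIP} recovers \(\Sigma\). Strict convexity is used in the same way in \cite{SC19a} to prove uniqueness of the point of contact. This argument gives neither a small description of \(c\) nor sharpness.
\end{remark}

\begin{remark}
The norm has to break the symmetry of the model. Suppose that \(c\) is invariant under signed permutations and recovers every \(2t\)-sparse vector of \(\R^K\). The quotient norm on \(\image(\phi)\) then agrees with \(c\) on such vectors. There are at least \((K/4t)^{t/2}\) sets of size \(t\) with pairwise intersections smaller than \(t/2\) \cite[Lemma 10.12]{FR13}. Their indicators have a common cost, and their differences have at least that cost. Comparing volumes gives \(3^m\geq(K/4t)^{t/2}\), just as for the \(\ell_1\)-norm.
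\end{remark}

\section{Theory, discussion and proofs}
\label{section:proofs}
We first prove the facts that concern only convexity, and then treat the signal models in turn.

\begin{proof}[Proof of Lemma \ref{lemma:error}]
The pair \((c(f),f)\) is feasible. Hence \(c(\hat f)\leq c(f)\), and \(h\define\hat f-f\) satisfies \(\norm{\phi(h)}\leq2\epsilon+\delta c(f)\). Write \(h=h_0+h_1\) with \(h_0\in\ker\phi\) and \(h_1=\phi^\dagger\phi(h)\). Then
\[
c(f_0)+c(f-f_0)\geq c(\hat f)\geq c(f_0+h_0)-c(f-f_0)-\norm{h_1}.
\]
By sharpness, \(\gamma\norm{h_0}\leq2c(f-f_0)+\norm{h_1}\), and the bound follows.
\end{proof}

Write \(\mathcal M(P,Y,Q)\define\left(\begin{smallmatrix}P&Y\\Y^*&Q\end{smallmatrix}\right)\). We use the standard identity
\begin{equation}
\label{eq:nuclear}
\norm Y_*=\min\big\{\tfrac12(\tr P+\tr Q):\mathcal M(P,Y,Q)\succeq0\big\}.
\end{equation}
Adding the optimal pairs for the individual constraints in \eqref{eq:cost} gives
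\begin{equation}
\label{eq:upper}
c_0(f)\leq\norm{H(f)}_*+\tau\sum_k\norm{G_k(f)}_* .
\end{equation}

\begin{proof}[Proof of Theorem \ref{theorem:general}]
Let \(H(f)=USV^*\) be a reduced singular value decomposition, so that \(S\) is positive definite. (If \(H(f)=0\), then all \(G_k(f)\) vanish and \(c_0(f)=0\).) By \eqref{eq:factor} we have \(G_k(f)=UY_kV^*\), where
\[
Y_kS^{-1}=U^*A_kU\quad\text{and}\quad S^{-1}Y_k=V^*B_kV .
\]
Put \(\Gamma_k\define S^{-1/2}Y_kS^{-1/2}\). The matrix \(\Gamma_k^*\Gamma_k\) is similar to \((Y_kS^{-1})^*(S^{-1}Y_k)\), whose operator norm is at most \(\tau^{-2}\). Hence \(\norm{\tau\Gamma_k}_{\rm op}\leq1\), that is, \(\mathcal M(I,\tau\Gamma_k,I)\succeq0\). Congruence by \(\diag(US^{1/2},VS^{1/2})\) shows that \(P=USU^*\), \(Q=VSV^*\) is feasible in \eqref{eq:cost}. With \eqref{eq:nuclear} this gives \(c_0(f)=\norm{H(f)}_*\).

Now let \(h\in\ker\phi\), and let \((P,Q)\) be feasible for \(f+h\). We have \(H(f+h)=H(f)\) and \(\Pi G_k(f)=0\). Compress the first constraint by \(\diag(I-\Pi,I-\Pi')\), and the constraint for \(G_k\) by \(\diag(\Pi,\Pi')\). By \eqref{eq:nuclear},
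\begin{align*}
\tfrac12\big(\tr((I-\Pi)P)+\tr((I-\Pi')Q)\big)&\geq\norm{H(f)}_*,\\
\tfrac12\big(\tr(\Pi P)+\tr(\Pi'Q)\big)&\geq\tau\norm{\Pi G_k(h)\Pi'}_* .
\end{align*}
Adding the two inequalities completes the proof.
\end{proof}

For matrices we shall have several norms, each of which may fail at some signals. The next lemma takes a majority vote among them without leaving the class of norms.

\begin{lemma}
\label{lemma:majority}
Let \(c_1,\ldots,c_L\) be norms, let \(\kappa>0\), and put
\[
c(f)\define\sum_{j=1}^L\ \min_{u\in\ker\phi}\big(c_j(f-u)+\kappa\norm u\big).
\]
Then \(c\) is a norm and \(c\leq\sum_jc_j\). If at least \(2L/3\) of the \(c_j\) are \(\kappa\)-sharp at \(f\), then \(c\) is \((\kappa L/3)\)-sharp at \(f\).
\end{lemma}
\begin{proof}
The \(j\)-th summand \(\tilde c_j\) is an infimal convolution, so it is a norm, and \(\tilde c_j\leq c_j\). Let \(h\in\ker\phi\). Shifting \(u\) by \(h\) shows that \(\tilde c_j(f+h)\geq\tilde c_j(f)-\kappa\norm h\) for every \(j\). If \(c_j\) is \(\kappa\)-sharp at \(f\), then for every \(u\in\ker\phi\),
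\[
c_j(f+h-u)+\kappa\norm u\geq c_j(f)+\kappa\norm{h-u}+\kappa\norm u\geq\tilde c_j(f)+\kappa\norm h .
\]
The claim follows by summing over \(j\).
\end{proof}

\subsection{Sums of exponentials}
\begin{proof}[Proof of Theorem \ref{theorem:exponentials}]
For \(0\leq k<K-2s\), consider the Hankel matrices
\[
\mathsf H(f)\define(f_{i+j})_{0\leq i\leq s,\,0\leq j<s},\qquad\mathsf G_k(f)\define(f_{k+i+j})_{0\leq i,j\leq s}.
\]
We use \eqref{eq:cost} with
\[
H\define\begin{pmatrix}\mathsf H&0\\0&\mathsf H\transp\end{pmatrix},\qquad
G_k\define\begin{pmatrix}0&\mathsf G_k\\0&0\end{pmatrix},\qquad
\tau\define\Big(\frac s{12K}\Big)^s .
\]
The map \(H\) depends only on \(\phi(f)\), and \(c_0\) is a norm of size \(O(sK)\). Bounding each nuclear norm in \eqref{eq:upper} by the sum of the column norms gives \(c_0\leq4s^2\norm{\cdot}\).

Let \(f\in\Sigma_s\), with polynomial \(a\) and zeros \(z_1,\ldots,z_s\). The functional \(z^t\longmapsto f_t\) annihilates every multiple of \(a\) of degree less than \(K\). Therefore \(\mathsf G_k(f)=\mathsf H(f)\mathsf B_k\), where column \(j\) of \(\mathsf B_k\) lists the coefficients of the remainder of \(z^{k+j}\) modulo \(a\). By Newton's interpolation formula, the remainder of \(z^t\) is
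\[
\sum_{l=0}^{s-1}\mathsf h_{t-l}(z_1,\ldots,z_{l+1})\prod_{i=1}^l(z-z_i),
\]
where the complete symmetric polynomial \(\mathsf h_{t-l}\) has \(\binom tl\) monomials. For \(t<K\), the coefficients of this remainder have \(\ell_1\)-norm at most \(\sum_{l<s}\binom Kl2^l\leq(2eK/s)^s\). Hence
\[
\norm{\mathsf B_k}_{\rm op}\leq\sqrt{s+1}\,(2eK/s)^s\leq1/\tau .
\]
Since \(\mathsf G_k(f)\) is symmetric, it also equals \(\mathsf B_k\transp\mathsf H(f)\transp\). So \eqref{eq:factor} holds with \(A_k=\left(\begin{smallmatrix}0&\mathsf B_k\transp\\0&0\end{smallmatrix}\right)\) and \(B_k=\left(\begin{smallmatrix}0&\mathsf B_k\\0&0\end{smallmatrix}\right)\).

Identify \(a\) with its vector of coefficients, so that \(\norm a\leq2^s\) and \(\mathsf H(f)\transp a=0\). Then \((\bar a,0)\in\ker H(f)^*\) and \((0,a)\in\ker H(f)\). For \(h\in\ker\phi\), Theorem \ref{theorem:general} gives
\[
c_0(f+h)-c_0(f)\geq\tau4^{-s}\max_k|y_k|,\qquad y_k\define a\transp\mathsf G_k(h)\,a .
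\]
Since \(h_0=\cdots=h_{2s-1}=0\), comparing coefficients shows that
\[
\prod_{i=1}^s(1-z_iw)^2\ \sum_th_tw^t\equiv w^{2s}\sum_ky_kw^k\pmod{w^K}.
\]
The coefficients of \(\prod_i(1-z_iw)^{-2}\) are dominated by those of \((1-w)^{-2s}\). Thus \(|h_t|\leq\binom t{2s}\max_k|y_k|\), and \(\norm h\leq\binom K{2s+1}\max_k|y_k|\). Assertion (i) follows with \(c\define c_0/(4s^2)\).

For (ii), let \(W\define((i/K)^t)_{0\leq t,i<K}\). This Vandermonde matrix maps \(s\)-sparse vectors into \(\Sigma_s\). Its norm is at most \(K\) and its determinant is at least \(K^{-K^2}\), so \(\norm{W^{-1}}_{\rm op}\leq2^{\poly(K)}\). Take the measurements \(g\longmapsto\phi(Wg)\) and the norm \(g\longmapsto c(Wg)/K\).
\end{proof}

\subsection{Low rank matrices}
For an integer \(T\geq2\) to be chosen, and positive integers \(l,\nu\), define the \(l\times K\) matrices
\[
E_l(\nu)\define\big(\beta_{-i}^{\,t}T^{\nu i}\big)_{0\leq t<l,\,0\leq i<K},\qquad
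F_l(\nu)\define\big(\beta_j^{\,t}T^{\nu j}\big)_{0\leq t<l,\,0\leq j<K}.
\]
If \(h\in\ker\phi\), then \(\mu_{d,t}(h)=0\) for all \(d\) and all \(t<2r\), since the antidiagonals of length at most \(2r\) vanish entirely. On the antidiagonal \(i+j=d\), the number \(\beta_{-i}=\beta_{j-d}\) is an affine function of \(\beta_j\). It follows that
\begin{equation}
\label{eq:observed}
E_l(\nu)\,h\,F_{l'}(\nu)\transp=0\quad\text{whenever }h\in\ker\phi\text{ and }l+l'\leq2r+1 .
\end{equation}

\begin{lemma}
\label{lemma:design}
There are an integer \(T\leq2^{\poly(K)}\) and a number \(\sigma\geq2^{-\poly(K)}\) with the following property. For every subspace \(U\subset\F^K\), all but at most \(K^2\) positive integers \(\nu\) satisfy
\[
\norm{E_l(\nu)u}\geq\sigma\norm u\quad\text{and}\quad\norm{F_l(\nu)u}\geq\sigma\norm u\qquad\text{for all }u\in U,\ l\geq\dim U .
\]
The remaining integers are called \emph{exceptional} for \(U\).
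\end{lemma}
\begin{proof}
Consider the two \(K\times K\) matrices \((\beta_{\pm i}^{\,t})_{t,i}\). Let \(R\) bound their norms. Let \(\sigma_0\leq1\) be a lower bound for the singular values of all their submatrices formed by the first \(k\) rows and any \(k\) columns, for all \(k\). The nodes have modulus at most \(K\) and are at least \(1/K\) apart, so we may take \(R,1/\sigma_0\leq2^{\poly(K)}\). Put \(T\define\lceil2RK/\sigma_0\rceil^2\).

Let \(k=\dim U\geq1\), and let the columns of \(\mathsf U\) be a basis of \(U\). Let \(w_d\) be the largest value of \(|\det\mathsf U_I|\) over sets \(I\) of \(k\) rows with \(\sum_{i\in I}i=d\). The function
\[
\theta\longmapsto\max_{d\,:\,w_d>0}\big(\log_Tw_d+d\theta\big)
\]
is convex and piecewise linear, with at most \(K^2\) breakpoints. So all but at most \(K^2\) integers \(\nu\) are at distance at least \(1/2\) from every breakpoint. For such a \(\nu\), one index \(d^*\) is maximal on all of \([\nu-\frac12,\nu+\frac12]\). Evaluating at the endpoints gives
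\[
w_dT^{d\nu}\leq T^{-1/2}\,w_{d^*}T^{d^*\nu}\quad\text{for every }d\neq d^* .
\]
Let \(I\) attain \(w_{d^*}\), and put \(D\define\diag(T^{\nu i})_i\). Exchanging one element of \(I\) changes the sum of its elements. By Cramer's rule, all entries of \(D\mathsf U\,((D\mathsf U)_I)^{-1}\) outside the rows \(I\) therefore have modulus at most \(T^{-1/2}\). Hence for \(u\in U\), the vector \(v=Du\) satisfies \(\norm{v_{I^c}}\leq KT^{-1/2}\norm{v_I}\), and
\[
\norm{E_k(\nu)u}\geq\sigma_0\norm{v_I}-R\norm{v_{I^c}}\geq\tfrac12\sigma_0\norm{v_I}\geq\tfrac14\sigma_0\norm v\geq\tfrac14\sigma_0\norm u .
\]
The same holds for \(F_k(\nu)\), and adding rows can only increase the norm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:rank}]
Put \(L\define6K^2\), and divide the first \(L(K^2+K)\) positive integers into \(L\) groups of size \(K^2+K\). For these integers and \(l\leq K\), the matrices \(E_l(\nu)\), \(F_l(\nu)\) have norm at most \(2^{\poly(K)}\).

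Fix a group. Let \((\mathsf E_\alpha,\mathsf F_\alpha)\) run through the pairs
\[
\big(E_{r+1}(\nu),F_r(\nu)\big)\quad\text{and}\quad\big(E_r(\nu),F_{r+1}(\nu)\big),\qquad\nu\text{ in the group}.
\]
Let \(G(M)\) be the block matrix \((\mathsf E_\alpha M\mathsf F_{\alpha'}\transp)_{\alpha,\alpha'}\), and let \(H(M)\) be its block diagonal part. By \eqref{eq:observed}, \(H\) vanishes on \(\ker\phi\). Any \(K\) of the rows \(E_1(\nu)=F_1(\nu)\) form an invertible Vandermonde matrix, so \(G\) is injective. Thus \eqref{eq:cost}, with the single map \(G\), defines a norm \(c_0\) of size \(\poly(K)\).

Let \(M\) have rank at most \(r\), and put \(U\define\image(M)\) and \(V\define\image(M\transp)\). Call the group \emph{good} if it contains no integer that is exceptional for \(U\) or for \(V\). At most \(2K^2=L/3\) groups are not good. We shall show that for a good group \(c_0\) is \(\kappa\)-sharp at \(M\), where \(\tau,\kappa\geq2^{-\poly(K)}\) depend only on \(K\). Lemma \ref{lemma:majority}, applied to the norms of the \(L\) groups, then gives a semidefinite norm of size \(\poly(K)\) that is sharp at every such \(M\). By \eqref{eq:upper} this norm is at most \(2^{\poly(K)}\norm{\cdot}\), and rescaling it proves the theorem.

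\textsf{Step 1: The factorization.} Since \(\mathsf F_\alpha\) is bounded below by \(\sigma\) on \(V\), there is a matrix \(J_\alpha\) with \(\norm{J_\alpha}_{\rm op}\leq1/\sigma\) and \(M=M\mathsf F_\alpha\transp J_\alpha\). Thus
\[
\mathsf E_\alpha M\mathsf F_{\alpha'}\transp=(\mathsf E_\alpha M\mathsf F_\alpha\transp)(J_\alpha\mathsf F_{\alpha'}\transp),
\]
which says that \(G(M)=H(M)B\) with \(\norm B_{\rm op}\leq2^{\poly(K)}\). Using \(U\) instead of \(V\) gives \(G(M)=AH(M)\) with the same bound. So \eqref{eq:factor} holds with \(\tau=2^{-\poly(K)}\).

\textsf{Step 2: The normal part of a perturbation.} Let \(h\in\ker\phi\). The block \(\mathsf E_\alpha M\mathsf F_\alpha\transp\) has image \(\mathsf E_\alpha U\), and its transpose has image \(\mathsf F_\alpha V\). Let \(\Pi_W\) denote the orthogonal projection onto \(W^\perp\). The projections in Theorem \ref{theorem:general} then satisfy
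\[
\Pi\,G(h)\,\Pi'=\mathbf E\,h\,\mathbf F\transp,
\]
where \(\mathbf E\) stacks the matrices \(\Pi_{\mathsf E_\alpha U}\mathsf E_\alpha\), and \(\mathbf F\) stacks the matrices \(\Pi_{\mathsf F_\alpha V}\mathsf F_\alpha\). The matrix \(\mathbf E\) vanishes on \(U\). Given \(u\perp U\), the group contains an integer \(\nu\) that is not exceptional for \(U+\F u\). This space has dimension at most \(r+1\), so
\[
\norm{\mathbf Eu}\geq\min_{u'\in U}\norm{E_{r+1}(\nu)(u-u')}\geq\sigma\norm u .
\]
The same holds for \(\mathbf F\) and \(V\). With \(h_\perp\define\Pi_Uh\,\Pi_V\transp\), Theorem \ref{theorem:general} gives
\begin{equation}
\label{eq:normal}
c_0(M+h)-c_0(M)\geq\tau\sigma^2\norm{h_\perp}.
\end{equation}

\textsf{Step 3: The tangent part.} The matrix \(h_\parallel\define h-h_\perp\) has rank at most \(2r\). The group contains \(K\) integers \(\nu\) that are not exceptional for \(\image(h_\parallel\transp)\). For each of them, \eqref{eq:observed} gives
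\[
\sigma\norm{E_1(\nu)h_\parallel}\leq\norm{E_1(\nu)h_\parallel F_{2r}(\nu)\transp}=\norm{E_1(\nu)h_\perp F_{2r}(\nu)\transp}\leq2^{\poly(K)}\norm{h_\perp}.
\]
These \(K\) rows \(E_1(\nu)\) form an invertible integer matrix with entries at most \(2^{\poly(K)}\), so its inverse has norm at most \(2^{\poly(K)}\). Hence \(\norm h\leq2^{\poly(K)}\norm{h_\perp}\), and \eqref{eq:normal} gives the required sharpness.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corollary:phase}]
We use measurements \(M[z]\define\sum_{i,j}M_{ij}z^i\bar z^j\), which have the required form. It suffices to show that a symmetric, respectively Hermitian, matrix \(h\) on which they vanish lies in the kernel of \eqref{eq:moments}. The norm of Theorem \ref{theorem:rank} can then be restricted to such matrices.

(i) Take \(\beta_j=j\), and measure at \(2K-1\) distinct real points. For real \(z\) we have \(h[z]=\sum_d\mu_{d,0}(h)z^d\), so all \(\mu_{d,0}(h)\) vanish. By symmetry, \(\mu_{d,1}(h)=\frac d2\mu_{d,0}(h)=0\).

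(ii) Take \(\beta_j=\omega^j\), and let \(\zeta^2=\omega^{-1}\). For each \(0\leq t<2r\), measure at \(\zeta^ty\) for \(2K-1-2t\) distinct non-zero real numbers \(y\). The total number is \(4r(K-r)\), and
\[
h[\zeta^ty]=\sum_d\mu_{d,t}(h)\,(\zeta^ty)^d .
\]
Suppose inductively that \(\mu_{d,t'}(h)=0\) for all \(d\) and all \(t'<t\). Then the antidiagonals of length at most \(t\) vanish. So the polynomial above is \(y^t\) times a polynomial of degree at most \(2K-2-2t\), and it must be zero.
\end{proof}

\subsection{Measurements from an expanding Riemann surface}
Theorem \ref{theorem:exponentials} rests on the fact that products of polynomials of degree \(s\) span a space of dimension only \(2s+1\). Meromorphic functions on any compact Riemann surface have almost the same property. If the surface has a spectral gap, such a function is moreover of comparable size at most points, and this is the source of stability.

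There are absolute constants \(d\) and \(C\) such that for every \(n\), there exist involutions \(\pi_1,\ldots,\pi_d\) of \(\{1,\ldots,n\}\) with
\begin{equation}
\label{eq:expander}
\sum_v(y_v-\bar y)^2\leq C\sum_{j,v}(y_v-y_{\pi_j(v)})^2\quad\text{for every }y\in\R^n,
\end{equation}
where \(\bar y\) is the mean of \(y\). To get them, take an expander of bounded degree on \(n\) vertices \cite{Al21}, or a path if \(n\) is small, and split its edges into matchings.

Take \(n\) copies of the Riemann sphere, each slit along the real intervals \([2j+1,2j+2]\), \(1\leq j\leq d\). Glue the upper bank of slit \(j\) on sheet \(v\) to its lower bank on sheet \(\pi_j(v)\). The result is a compact connected Riemann surface \(X\). The coordinate \(z\) is a map of degree \(n\), ramified only above the \(2d\) endpoints of the slits, with index at most two. Since the \(\pi_j\) are involutions, complex conjugation on each sheet defines an antiholomorphic involution of \(X\). Let \(\Omega\) be the union of the \(n\) unit discs, one on each sheet, with Euclidean area.

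\begin{lemma}
\label{lemma:poincare}
If \(\Phi\in H^1(X)\) has mean \(\kappa\) over \(\Omega\), then \(\int_\Omega(\Phi-\kappa)^2\leq C\int_X|\nabla\Phi|^2\).
\end{lemma}
\begin{proof}
Let \(y_v\) be the mean of \(\Phi\) over the unit disc of sheet \(v\). If \(\pi_j(v)\neq v\), join the discs of sheets \(v\) and \(\pi_j(v)\) by a corridor of fixed shape, which runs through the upper half plane of sheet \(v\), crosses slit \(j\), and returns through the lower half plane of sheet \(\pi_j(v)\). For each \(j\), the resulting connected Lipschitz domains are isometric in the metric \(|dz|\). By the Poincar\'e inequality, \((y_v-y_{\pi_j(v)})^2\) is at most \(C\) times the Dirichlet energy on the domain. No point lies in more than \(2d\) of these domains. Now apply \eqref{eq:expander}, and the Poincar\'e inequality on each disc.
\end{proof}

Let \(K=bn\) with \(b\) an integer. On each sheet mark the points \(z=t/(2b)\), \(0\leq t<b\), and call the marked points \(p_1,\ldots,p_K\). The open discs of radius \(1/(4b)\) about them are disjoint and lie in \(\Omega\); we call them the \emph{small discs}. Let \(D\) be the divisor formed by the \(n\) points above \(\infty\). Let \(\mathcal L_\ell\) be the space of meromorphic functions with poles bounded by \(\ell D\), and put
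\[
A_\ell\define\big\{(u(p_1),\ldots,u(p_K)):u\in\mathcal L_\ell\big\}\cap\R^K .
\]
Then \(\dim A_\ell\leq\ell n+1\) and \(A_\ell\subset A_{2\ell}\). The coordinatewise product of two members of \(A_\ell\) lies in \(A_{2\ell}\). The involution fixes the marked points, so the full set of value vectors of \(\mathcal L_\ell\) is the complexification of \(A_\ell\).

The next proposition is a quantitative form of the bound on the minimum distance of the dual of an algebraic geometry code.

\begin{proposition}
\label{proposition:spread}
There is an absolute constant \(C_0\geq1\) such that the following holds with \(\lambda\define1/(C_0b^3)\). If \(\ell\geq2d\), \(\xi\in A_\ell^\perp\) and \(|J|\leq(\ell-2d)n\), then
\[
\sum_{i=1}^K|\xi_i|^\lambda\leq Cb^2\sum_{i\notin J}|\xi_i|^\lambda .
\]
\end{proposition}
\begin{proof}
Assume \(\xi\neq0\). The constants \(C\) in this proof do not depend on \(C_0\).

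\textsf{Step 1: From \(\xi\) to a function.} Put \(\mathcal P\define\sum_ip_i\), and consider the meromorphic differentials with divisor at least \(\ell D-\mathcal P\). By the residue theorem, their vectors of residues annihilate the value vectors of \(\mathcal L_\ell\). Subtracting the Riemann--Roch formulas for \(\ell D\) and \(\ell D-\mathcal P\) shows that the dimensions of these two spaces of vectors add up to \(K\). So \(\xi\) is the vector of residues of such a differential \(\varpi\).

Let \(q\) be the monic polynomial whose zeros are the \(b\) numbers \(t/(2b)\) and the \(2d\) endpoints of the slits. The function \(\varpi/dz\) has at most simple poles, at the marked points and the ramification points, and it is \(O(|z|^{-\ell-2})\) above \(\infty\). Hence
\[
u\define q(z)\,\varpi/dz\in\mathcal L_k,\qquad k\define b+2d-\ell-2 .
\]
Since \(u\neq0\), we have \(0\leq k\leq b\), and \(u\) has at most \(kn\) zeros. Moreover \(u(p_i)=q'(z(p_i))\xi_i\), and any two of the numbers \(|q'(z(p_i))|\) have ratio at most \(C(2b)^b\). The \(\lambda\)-th power of this ratio is bounded. So it suffices to prove the inequality with \(u(p_i)\) in place of \(\xi_i\).

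\textsf{Step 2: A small power of \(|u|\) is nearly constant.} Let \(\psi(z)\define\frac12(|z|^2-1)\) for \(|z|\leq1\), and \(\psi(z)\define\log|z|\) otherwise. Then \(\psi\) has a Lipschitz gradient, and \(\Delta\psi=2\cdot\mathbf 1_{\{|z|<1\}}\). The function
\[
\Phi\define\big(|u|\,e^{-k\psi(z)}\big)^{\lambda/2}
\]
is continuous on \(X\), and \(|u|^\lambda\leq\Phi^2\leq2|u|^\lambda\) on \(\Omega\). Away from the finitely many zeros of \(\Phi\),
\[
\Delta(\Phi^2)=4|\nabla\Phi|^2-2\lambda k\,\Phi^2\mathbf 1_\Omega .
\]
Integrate over \(X\) with discs of radius \(\varrho\) about these zeros removed. The boundary terms are \(O(\varrho^\lambda)\), so in the limit
\[
\int_X|\nabla\Phi|^2=\frac{\lambda k}2\int_\Omega\Phi^2 .
\]
Let \(\kappa>0\) be the mean of \(\Phi\) over \(\Omega\), so that \(\int_\Omega\Phi^2=\int_\Omega(\Phi-\kappa)^2+\pi n\kappa^2\). If \(C_0\) is large, Lemma \ref{lemma:poincare} yields
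\begin{equation}
\label{eq:flat}
\int_\Omega\big((\Phi-\kappa)^2+|\nabla\Phi|^2\big)\leq C\lambda b\,n\kappa^2
\qquad\text{and}\qquad\int_\Omega\Phi^2\leq Cn\kappa^2 .
\end{equation}

\textsf{Step 3: Counting zeros.} Call \(p_i\) \emph{bad} if every circle about it of radius \(\varrho\in[\frac1{8b},\frac1{4b}[\) contains a point where \(\Phi<\kappa/2\). On almost every such circle, the one dimensional Sobolev inequality gives
\[
\kappa^2\leq C\oint\big(\varrho^{-1}(\Phi-\kappa)^2+\varrho|\nabla\Phi|^2\big).
\]
Integrating in \(\varrho\), we see that the small disc of a bad point contributes at least \(\kappa^2/(Cb^2)\) to the first integral in \eqref{eq:flat}. So there are at most \(C\lambda b^3n\) bad points, which is at most \(n\) if \(C_0\) is large.

There are at least \((k+2)n\) indices outside \(J\). At most \(n\) of them are bad, and at most \(kn\) have a zero of \(u\) in their small disc. For each of the others, the minimum modulus principle gives \(|u(p_i)|^\lambda\geq\kappa^2/8\). Hence
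\[
\sum_{i\notin J}|u(p_i)|^\lambda\geq n\kappa^2/8 .
\]
On the other hand, \(|u|^\lambda\) is subharmonic. Averaging over the small discs and using \eqref{eq:flat} gives \(\sum_i|u(p_i)|^\lambda\leq Cb^2n\kappa^2\).
\end{proof}

From now on \(\ell\define\lceil s/n\rceil+2d+2\), so that Proposition \ref{proposition:spread} applies whenever \(|J|\leq s+2n\). Let the rows of the matrix \(V\) be an orthonormal basis of \(A_\ell\), and let \(v_1,\ldots,v_K\) be its columns. They are non-zero, since \(A_\ell\) contains the constants. The theorem of Kashin, Garnaev and Gluskin \cite[Chapter 10]{FR13} provides a subspace \(N_0\subset\R^K\) of codimension at most \(n\), on which
\begin{equation}
\label{eq:kashin}
\norm h\leq C\sqrt{\log(eK/n)/n}\;\norm h_1 .
\end{equation}
Let \(\phi\) be a map with orthonormal rows and kernel \(A_{2\ell}^\perp\cap N_0\). Its number of rows is
\begin{equation}
\label{eq:rows}
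m\leq2\ell n+1+n\leq2s+(4d+8)n .
\end{equation}

\begin{lemma}
\label{lemma:consequences}
Let \(|J|\leq s+2n\), \(|S|\leq s\) and \(t>0\).
\begin{enumerate}[label=\rm{(\roman*)},leftmargin=*]
\item If \(W\) is a subspace of vectors supported on \(J\), and \(\norm{V\xi}\leq t\norm\xi\) on \(W\), then \(\dim W\leq Cb^2t^\lambda K\).
\item Let \(\Pi\) be the orthogonal projection onto \(\{v_i:i\in S\}^\perp\). Then, with \(\alpha\define(Cb)^{-10/\lambda}\),
\[
\sum_i\norm{\Pi v_i}^2|h_i|\geq\alpha\sqrt K\,\norm h\quad\text{for every }h\in\ker\phi .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) An extreme point \(\xi\) of \(W\cap[-1,1]^K\) has at least \(\dim W\) coordinates of modulus one. Its projection \(\zeta\define V\transp V\xi\) onto \(A_\ell\) has norm at most \(t\sqrt K\), so \(\sum_i|\zeta_i|^\lambda\leq t^\lambda K\). Applying Proposition \ref{proposition:spread} to \(\xi-\zeta\), we get
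\[
\dim W\leq\sum_i|\xi_i-\zeta_i|^\lambda+\sum_i|\zeta_i|^\lambda\leq(Cb^2+1)\,t^\lambda K .
\]

(ii) Put \(\theta\define(Cb)^{-6/\lambda}\) with \(C\) large. We claim that \(J_0\define\{i:\norm{\Pi v_i}^2<\theta\}\) has at most \(s+2n\) elements. If not, choose \(2n\) of them outside \(S\). The corresponding columns of \(\Pi V\) have squared Frobenius norm less than \(2n\theta\). So there is an \(n\)-dimensional space of vectors \(\xi\), supported on these indices, with \(\norm{\Pi V\xi}\leq\sqrt{2\theta}\norm\xi\). Choose \(\xi'\) supported on \(S\), linearly in \(\xi\), with \(V(\xi+\xi')=\Pi V\xi\). Part (i), applied to the vectors \(\xi+\xi'\), gives \(n\leq Cb^3(2\theta)^{\lambda/2}n\). This contradicts the choice of \(\theta\).

Write \(|h|_p\define(K^{-1}\sum_i|h_i|^p)^{1/p}\), and let \(h\in\ker\phi\). By \eqref{eq:kashin} and H\"older's inequality,
\[
|h|_2\leq Cb\,|h|_1\leq Cb\,|h|_\lambda^\vartheta\,|h|_2^{1-\vartheta},\qquad\vartheta\define\lambda/(2-\lambda).
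\]
Thus \(|h|_2\leq(Cb)^{2/\lambda}|h|_\lambda\). Since \(h\in A_\ell^\perp\), Proposition \ref{proposition:spread} gives
\[
|h|_2\leq(Cb)^{4/\lambda}\,|h\mathbf 1_{J_0^c}|_\lambda\leq(Cb)^{4/\lambda}\,|h\mathbf 1_{J_0^c}|_1 .
\]
As \(\norm{\Pi v_i}^2\geq\theta\) outside \(J_0\), assertion (ii) follows.
\end{proof}

\subsubsection{The dual certificate}
Put \(H(f)\define\sum_if_iv_iv_i\transp\). Each entry of \(H(f)\) is the inner product of \(f\) with a member of \(A_{2\ell}\), so \(H\) vanishes on \(\ker\phi\). For \(\tau\in\,]0,1]\), and with \(|f|\) taken coordinatewise, define
\begin{equation}
\label{eq:stablecost}
c_1(f)\define\min\big\{\tfrac12(\tr P+\tr Q):\mathcal M(P,H(f),Q)\succeq0,\ P\succeq\tau H(|f|)\big\}.
\end{equation}
This is a norm, because \(H(|f+g|)\preceq H(|f|)+H(|g|)\) and the \(v_i\) are non-zero. Replacing \(|f|\) by a variable \(g\geq\pm f\) shows that it is semidefinite of size \(O(K)\). The choice \(P=Q=H(|f|)\) gives \(c_1\leq\norm{\cdot}_1\).

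Since \(\tau\) will not depend on \(K\), the equality \(c_1(f)=\norm{H(f)}_*\) may fail at a sparse \(f\). The next lemma shows that the dual variable responsible for this has low rank.

\begin{lemma}
\label{lemma:certificate}
Let \(f\) have support \(S\) with \(|S|\leq s\), and let \(\Pi\) be as in Lemma \ref{lemma:consequences}. For every \(h\in\ker\phi\),
\[
c_1(f+h)-c_1(f)\geq\frac\tau2\Big(\sum_i\norm{\Pi v_i}^2|h_i|-Cb\,\tau^{\lambda/2}\sqrt K\,\norm h\Big).
\]
\end{lemma}
\begin{proof}
Let \(R\) be the span of \(\{v_i:i\in S\}\). Regard \(Y\define H(f)\) and \(G\define H(|f|)\) as operators on \(R\), where \(G\) is positive definite. Operators on \(R\) are extended by zero when needed. Let \(P_0\) minimize the coercive function \(\tr(P+YP^{-1}Y)\) over the symmetric operators \(P\succeq\tau G\) on \(R\). Put \(\Lambda\define P_0^{-1}Y\). The gradient at \(P_0\) is \(Z_0\define I_R-\Lambda\Lambda\transp\), and optimality gives
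\begin{equation}
\label{eq:kkt}
0\preceq Z_0\preceq I_R,\qquad(P_0-\tau G)Z_0=0 .
\end{equation}

Put \(Z\define Z_0+\Pi=I-\Lambda\Lambda\transp\). Let \((P,Q)\) be feasible in \eqref{eq:stablecost} for a vector \(g\). Pair \(\mathcal M(P,H(g),Q)\) with the positive semidefinite matrix \(\mathcal M(\Lambda\Lambda\transp,-\Lambda,I)\), and pair \(P-\tau H(|g|)\) with \(Z\). Adding the two resulting inequalities gives
\begin{equation}
\label{eq:dual}
c_1(g)\geq\inprod\Lambda{H(g)}+\frac\tau2\sum_i\big(w_i+\norm{\Pi v_i}^2\big)|g_i|,\qquad w_i\define v_i\transp Z_0v_i .
\end{equation}
For \(g=f\), by \eqref{eq:kkt}, the right hand side equals
\[
\tr(YP_0^{-1}Y)+\tfrac12\inprod{Z_0}{P_0}=\tfrac12\tr(P_0+YP_0^{-1}Y).
\]
This is the value of the feasible pair \((P_0,YP_0^{-1}Y)\), so \eqref{eq:dual} is an equality at \(f\). Taking \(g=f+h\) and subtracting, we obtain
\[
c_1(f+h)-c_1(f)\geq\frac\tau2\Big(\sum_i\norm{\Pi v_i}^2|h_i|-\norm w\,\norm h\Big).
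\]

Since \(0\leq w_i\leq1\), we have \(\norm w^2\leq\sum_iw_i=\tr Z_0\leq\rank Z_0\). It remains to bound this rank. For \(a\in\image(Z_0)\), put \(\xi\define\diag(f)V\transp a\). This vector is supported on \(S\), the map \(a\longmapsto\xi\) is injective on \(R\), and \(V\xi=Ya\). By \eqref{eq:kkt} we have \(Y^2=P_0(I_R-Z_0)P_0\preceq P_0^2\) and \(P_0a=\tau Ga\). Therefore
\[
\norm{V\xi}=\norm{Ya}\leq\norm{P_0a}=\tau\norm{V\diag(|f|)V\transp a}\leq\tau\norm\xi .
\]
Lemma \ref{lemma:consequences}(i) now gives \(\rank Z_0\leq Cb^2\tau^\lambda K\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:stable}]
If \(K\leq2s\), take \(\phi\) to be the identity and \(c\define K^{-1/2}\norm{\cdot}_1\). Otherwise put \(n\define\lfloor\eta s/(4d+8)\rfloor\).

If \(n=0\), then \(K\leq C/(\rho\eta)\). Take the construction of Theorem \ref{theorem:exponentials}(ii), orthonormalize the rows of \(\phi\), and divide the norm by \(\sqrt K\). Its proof gives \(\log(1/\gamma)\leq CK^3\), which is within the stated bound. Here \(s\leq C/\eta\), so the size is \(O(K)\), with a constant depending on \(\eta\) in this case only.

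If \(n\geq1\), then \(b\define\lceil K/n\rceil\leq C/(\rho\eta)\). We may assume \(K=bn\), since a norm and a kernel constructed in \(\R^{bn}\) can be restricted to \(\R^K\). By \eqref{eq:rows}, \(m\leq(2+\eta)s\). Take \(\tau\define(Cb)^{-22/\lambda^2}\) with \(C\) large. Then the coefficient \(Cb\tau^{\lambda/2}\) in Lemma \ref{lemma:certificate} is at most \(\alpha/2\). By that lemma and Lemma \ref{lemma:consequences}(ii), the norm \(c\define c_1/\sqrt K\) is \((\tau\alpha/4)\)-sharp at every \(s\)-sparse vector. Finally \(\log(4/(\tau\alpha))\leq Cb^7\), and the error bound follows from Lemma \ref{lemma:error}.
\end{proof}

\section{Conclusion}
We have shown that norms given by semidefinite programs of polynomial size solve the classical linear inverse problems at their injectivity thresholds, provided that the norm and the measurements are designed together. For sparse vectors at linear sparsity, a small excess of measurements makes the recovery stable independently of the dimension. The results do not apply to a prescribed map, such as a Gaussian one. We also leave open whether a small semidefinite norm recovers low rank matrices with dimension free stability near the threshold.

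\end{document}
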